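\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}

\title{Two-grid convergence on every level: hard Toeplitz-plus-tridiagonal systems and a sharp matrix-vector lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite element approximations of nonlocal problems on an interval lead to Toeplitz-plus-tridiagonal systems. For two kernels, the two-grid method with linear interpolation and one damped Jacobi step is known to converge uniformly on every level [Chen, Ekstr\"om, and Serra-Capizzano, arXiv:1808.09595]. We ask what a bound $\rho<1$ on these two-grid factors implies for the cost of solving a positive definite system of size $N$. For $\rho\le\sqrt3/2$, an AMLI cycle solves the Toeplitz-plus-tridiagonal systems in $\mathcal O(N\log^3N)$ operations. For every $\rho>\sqrt3/2$, we embed an arbitrary positive definite system of order $m$, with boundedly many nonzeros per row and condition number $\kappa$, in a Toeplitz-plus-tridiagonal system that obeys the bound $\rho$ and has size $\mathcal O(m\kappa^\beta\log^5m)$, where $\beta=-1/\log_2(1-\rho^2)<1/2$. A solver with an exponent below $\gamma=2/(1+2\beta)$ would therefore solve all such sparse systems with $\kappa\le m^2$ in subquadratic time. For dense matrices without Toeplitz structure we prove an unconditional result: if the matrix is accessed through its diagonals and products on all levels, and only products are charged, each by its dimension, then the optimal worst-case work is $\Theta(N^\gamma)$, also for randomized algorithms. The two-grid bound proved for the constant kernel corresponds to $\gamma=4/3$.
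\end{abstract}

\begin{keywords}
multigrid methods, Toeplitz-plus-tridiagonal system, two-grid convergence, AMLI cycle, lower bounds
\end{keywords}

\section{Introduction}
Nonlocal diffusion operators describe jump processes, peridynamic materials, and other models with long-range interaction \cite{DGLZ}. Their stiffness matrices are dense. For a translation invariant kernel on an interval, linear finite elements on a uniform mesh with $N$ elements give the sum of a Toeplitz matrix and a tridiagonal matrix. One matrix-vector product then costs $\mathcal O(N\log N)$ operations, and one would like to solve the system at about the same price.

Multilevel methods achieve this when the zeros of a symbol are known \cite{ADS,ADMST}, or when the energy is a fractional Sobolev norm \cite{BNWX,FHMP}. In other cases the usual substitute is an estimate for the two-grid method (TGM) in the framework of Ruge and St\"uben \cite{RS}; see \cite{CD,CCS}. Chen, Ekstr\"om, and Serra-Capizzano \cite{CES} obtained such estimates for the fractional Laplacian kernel and for the constant kernel, whose matrix is not diagonally dominant. They use linear interpolation, Galerkin coarse matrices, and one damped Jacobi step. With the weight $1/2$, their theorems bound the two-grid factor in the energy norm, on every level, by $\rho=\sqrt{4/5}$ and $\rho=\sqrt{15}/4$, respectively. They also show that a V-cycle costs $\mathcal O(N\log N)$ operations. It is natural to try to improve these results to a general theorem, saying that the Toeplitz-plus-tridiagonal structure and a two-grid bound on every level yield a solver of nearly linear cost.

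The known passages from two levels to many concern particular cycles. The W-cycle converges uniformly if $\rho^2<1/2$ \cite{Notay}, and the algebraic multilevel iteration (AMLI) of degree two does so if $\rho^2<3/4$ \cite{AV}; see \cite{Vas,HVX} for variants. Uniform bounds for the V-cycle use a further hypothesis \cite{NN}. Lower bounds for general algorithms are available in two forms. Kyng and Zhang \cite{KZ} reduce arbitrary sparse systems to structured ones, such as truss systems; see \cite{Aug} for a recent result of this type. Unconditional bounds count the products with a single matrix \cite{NY,BHSW,DEM}. To our knowledge, neither form has been established for matrices on which a prescribed geometric two-grid method converges on every level.

In this work we show that $\rho=\sqrt3/2$ is the limit for the general theorem proposed above. Call a matrix $\rho$-admissible if it satisfies the estimates of \cite{CES} with the factor $\rho$ on every level (Definition \ref{def:adm}), and put
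\begin{equation}\label{exponents}
\Lambda=\frac1{1-\rho^2},\qquad \beta=\frac1{\log_2\Lambda},\qquad \gamma=\frac2{1+2\beta}.
\end{equation}
Thus $\rho>\sqrt3/2$ means $\Lambda>4$, $\beta<1/2$, and $\gamma>1$. We prove the following statements.
\begin{description}
\item[A)] Let $\rho>\sqrt3/2$. Every symmetric positive definite (SPD) system of order $m$, with boundedly many nonzeros per row and condition number at most $\kappa$, reduces to a $\rho$-admissible Toeplitz-plus-tridiagonal system of size $\mathcal O(m\kappa^\beta\log^5m)$ (Theorem \ref{thm:red}). A nearly linear solver for the latter class would replace the factor $\kappa^{1/2}$ of the conjugate gradient method by $\kappa^{\beta}$ for all these sparse systems. Any exponent below $\gamma$ would solve those with $\kappa\le m^2$ in $\mathcal O(m^{2-c})$ operations for some $c>0$. We know of no such algorithm; see \cite{Kel} for the present state of sparse solvers.
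\item[B)] Let $\rho>\sqrt3/2$, and consider all $\rho$-admissible matrices, with no Toeplitz structure. Suppose that an algorithm knows the diagonals on all levels, obtains further information only by products on any level, and pays only the dimension of each product. Then the optimal worst-case work is $\Theta(N^\gamma)$, whether or not randomization is allowed (Theorem \ref{thm:oracle}). No complexity hypothesis is used.
\item[C)] For $\rho\le\sqrt3/2$, the $\rho$-admissible Toeplitz-plus-tridiagonal systems can be solved in $\mathcal O(N\log^3N)$ operations (Theorem \ref{thm:upper}). This is an application of the AMLI technique, included to show that the threshold is sharp.
\end{description}
Both bounds from \cite{CES} lie above the threshold. They give $\gamma\approx1.07$ and $\gamma=4/3$. Our hard matrices are not the two stiffness matrices studied there; they share the estimates proved for them.

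The construction is suggested by the spectral analysis in \cite[Section 2.3]{CES}. The matrix of the constant kernel has one isolated small eigenvalue, of relative size about $1/N$, which grows geometrically under coarsening. We give each unknown of a hard system its own interval with one such mode, and we shape the mode so that its energy grows by a factor close to $\Lambda$ at each coarsening. The condition number $\kappa$ is then absorbed in about $\log_\Lambda\kappa$ levels, while no single two-grid method sees more than the factor $\Lambda$.

Section 2 fixes the multigrid method and the notion of reduction. Section 3 contains the embedding and its two-grid analysis. Statement A is proved in Section 4, and statements B and C in Section 5. Some remarks close the paper.

\section{Preliminaries: multigrid method and reductions}
We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^TAx$, and $A\preceq B$ if $B-A$ is positive semidefinite. Operations are counted in exact real arithmetic, with square roots allowed.

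\subsection{Multigrid method}
Let $N=2^q$ and let $A_q=A$ be SPD of order $N-1$. Level $k$ has $2^k-1$ unknowns. Let $P_k$ be linear interpolation from level $k-1$ to level $k$, with zero boundary values, and let $D_k$ be the diagonal of $A_k$. The coarse matrices, the Jacobi iteration, and the coarse grid correction are
\[
A_{k-1}=P_k^TA_kP_k,\qquad K_k=I-\tfrac12D_k^{-1}A_k,\qquad T^k=I-P_kA_{k-1}^{-1}P_k^TA_k .
\]
In \cite{CES} the restriction is $\frac12P_k^T$, which gives the same $K_k$ and $T^k$.

\begin{definition}\label{def:adm}
An SPD matrix $A$ of order $2^q-1$ is $\rho$-admissible if
\[
\lambda_{\max}(D_k^{-1}A_k)<3\quad\mbox{and}\quad \|K_kT^k\|_{A_k}\le\rho,\qquad 2\le k\le q .
\]
\end{definition}

For the constant kernel, Lemma 4.6 and Theorem 4.8 of \cite{CES}, with $\omega=1/2$ and $\eta=1/4$, give $\rho=\sqrt{15}/4$. For the fractional Laplacian kernel, Lemma 3.4 and Theorem 3.5 there, with $\omega=\eta=1/2$, give $\rho=\sqrt{4/5}$. They apply on each level, since $A_k$ is the stiffness matrix of the coarser mesh.

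We will verify admissibility with the following form of the standard two-grid estimate \cite{RS,FVZ}.

\begin{lemma}\label{lem:tg}
Let $\lambda_{\max}(D_k^{-1}A_k)\le\lambda<4$. Suppose that for every $v$ there is $w$ in the range of $P_k$ with
\[
\|v-w\|_{D_k}^2+\frac{\|v-w\|_{A_k}^2}{4-\lambda}\le\Lambda\|v\|_{A_k}^2 .
\]
Then $\|K_kT^k\|_{A_k}^2\le1-1/\Lambda$.
\end{lemma}
\begin{proof}
Omit the index $k$. We have $\|Kv\|_A^2=\|v\|_A^2-\|Av\|_R^2$ with $R=D^{-1}-\frac14D^{-1}AD^{-1}$. Since $(1-x/4)^{-1}\le1+x/(4-\lambda)$ on $[0,\lambda]$, it follows that $R^{-1}\preceq D+A/(4-\lambda)$. A vector $v$ in the range of $T$ is $A$-orthogonal to $w$, so
\[
\|v\|_A^2=(Av)^T(v-w)\le\|Av\|_R\,\sqrt\Lambda\,\|v\|_A .
\]
Hence $\|Kv\|_A^2\le(1-1/\Lambda)\|v\|_A^2$ for these $v$, and $T$ is an $A$-orthogonal projection.
\end{proof}

\subsection{Reductions between linear systems}
A vector $\hat u$ has relative error $\varepsilon$ for $Au=f$ if $\|\hat u-u\|_A\le\varepsilon\|u\|_A$. To \emph{solve} a system means to reach relative error $1/2$. Any fixed relative error below one is reduced to $\varepsilon$ by $\mathcal O(\log(1/\varepsilon))$ repetitions on the residual.

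Let the matrix $J$ select some coordinates. The Schur complement of $A$ on them is $S=(JA^{-1}J^T)^{-1}$, and $x^TSx=\min\{v^TAv:Jv=x\}$. We say that $A$ \emph{represents} $B$ with error $\epsilon$ if, for some known $J$ and $c>0$,
\[
(1-\epsilon)B\preceq cS\preceq(1+\epsilon)B .
\]
By the minimum formula, two successive representations with error $1/25$ give one with error $1/10$.

\begin{lemma}\label{lem:transfer}
Let $A$ represent $B$ with error $1/10$. If $\hat u$ has relative error $1/2$ for $Au=c^{-1}J^Tb$, then $J\hat u$ has relative error $2/3$ for $Bx=b$.
\end{lemma}
\begin{proof}
We have $Ju=(cS)^{-1}b$ and $\|J\hat u-Ju\|_S\le\|\hat u-u\|_A\le\frac12\|u\|_A=\frac12\|Ju\|_S$. With $\epsilon=1/10$ this yields $\|J\hat u-Ju\|_B\le\frac1{2(1-\epsilon)}\|x\|_B$. Moreover $\|Ju-x\|_B\le\frac\epsilon{1-\epsilon}\|x\|_B$. The two constants add up to $2/3$.
\end{proof}

\section{Convergence of TGM on every level: an embedded system}\label{sec:embed}
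Fix $\rho\in(\sqrt3/2,1)$. Let $n\ge2$ be a power of two, let $\kappa\ge1$, and let the symmetric $n\times n$ matrix $C$ and the integer $r$ satisfy
\begin{equation}\label{hypC}
\kappa^{-1}I\preceq C\preceq\kappa I,\qquad \|C-{\rm diag}\,C\|_2\le1,\qquad \Lambda^{r-1}\ge10^6\kappa .
\end{equation}
Put $\ell=2^r$ and $N=n\ell$. We construct a $\rho$-admissible matrix of order $N-1$ that represents $C$.

The construction has a small parameter $\delta=N^{-c_0}$, where $c_0$ is large and depends only on $\rho$. We write $x=\mathcal O_*(y)$ if $|x|\le N^cy$ for all large $c_0$, with $c$ depending on $\rho$ but not on $c_0$. For example, $\kappa\le\Lambda^r=\mathcal O_*(1)$. The choice of $c_0$ makes any term $\mathcal O_*(\sqrt\delta)$ smaller than a prescribed power of $1/N$.

\subsection{Construction of the matrix}
Let $V_j$ be the space of continuous piecewise linear functions on $[0,n]$, with mesh size $2^{-j}$, that vanish at $0$ and $n$. We identify $V_j$ with level $k=j+\log_2n$, so $j\le r$ may be negative. If $A$ is the nodal matrix of a quadratic form $a$ on $V_r$, then $A_k$ is the nodal matrix of $a$ on $V_j$. We call the intervals $[p-1,p]$ \emph{cells} and the points $1,\dots,n-1$ \emph{joints}.

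For $j\ge1$ let $U_j$ be the analogous space on $[0,1]$, with the norm $|y|_1^2=\int_0^1(y')^2$. The sawtooth function $s_j(x)={\rm dist}(x,2^{1-j}\mathbb Z)$ belongs to $U_j$ and has norm one. In this norm, a function that vanishes at the nodes of a mesh is orthogonal to the piecewise linear functions on that mesh. In particular, the $s_j$ are orthonormal. Define
\begin{equation}\label{mu}
\mu_r=\frac1\kappa,\qquad \mu_{j-1}=\frac{\Lambda\mu_j}{(1+2^{-j/2})^2},\qquad c_j=\sqrt{\delta(\mu_{j-1}-\mu_j)},\qquad 2\le j\le r .
\end{equation}
Since $\Lambda>4$ and $\prod_{j\ge2}(1+2^{-j/2})^2<31$, we get from (\ref{hypC})
\begin{equation}\label{sigma}
\mu_{j-1}/\mu_j\ge3/2,\qquad \sigma:=\mu_1-\mu_r\ge10^4 .
\end{equation}

The mode carried by each cell is the Takagi-type function
\[
z=s_1+\sum_{j=2}^rc_js_j=s_1+\mathcal O_*(\sqrt\delta).
\]
Write $y_i=y(i/\ell)$ for a function $y$ on $[0,1]$. Then $z_i\ge1/(2\ell)$ for $0<i<\ell$, and $z(1/2)=1/2$. The tridiagonal form
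\[
\mathcal E(y)=\ell\sum_{i=1}^{\ell-2}z_iz_{i+1}\Big(\frac{y_{i+1}}{z_{i+1}}-\frac{y_i}{z_i}\Big)^2
\]
has coefficients $\mathcal O_*(1)$ and is unchanged when a multiple of $z$ is added to $y$. Expanding the squares gives, for $y\in U_r$,
\begin{equation}\label{cell}
\mathcal E(y)=|y|_1^2-\ell\sum_{i=1}^{\ell-1}\frac{2z_i-z_{i-1}-z_{i+1}}{z_i}\,y_i^2
=|y|_1^2-4y(\tfrac12)^2+\mathcal O_*(\sqrt\delta)\,|y|_1^2 .
\end{equation}

Let $g_p=C_{p,p+1}$, so that $|g_p|\le1$, and let $C^\circ$ be $C$ with its first sub- and superdiagonal set to zero. For $v\in V_r$ and a joint $p$ put
\[
\pi_p=\frac{v(p)}\delta,\qquad t_p^-=\frac{v(p-1/\ell)}{z_{\ell-1}},\qquad t_p^+=\frac{v(p+1/\ell)}{z_1}.
\]
With $\theta=\delta/\sum_iz_i^2$, we define
\begin{equation}\label{form}
\begin{split}
a(v)={}&\sum_{p=1}^n\mathcal E\big(v(p-1+\cdot)\big)
+\theta\sum_{p,p'=1}^nC^\circ_{pp'}\sum_{i=1}^\ell v\Big(p-1+\frac i\ell\Big)v\Big(p'-1+\frac i\ell\Big)\\
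&+\delta\sum_{p=1}^{n-1}\Big[(\pi_p-t_p^-+g_pt_p^+)^2+2g_pt_p^-t_p^+\Big].
\end{split}
\end{equation}
The products $t_p^-t_p^+$ cancel in the last sum. Hence the matrix of $a$ is
\begin{equation}\label{matrixA}
A=\theta\,[C^\circ\otimes I_\ell]+E,
\end{equation}
where the bracket deletes the last row and column, and $E$ is tridiagonal. The number $\theta$ and the matrix $E$ depend only on $\rho,n,\kappa,r$ and the $g_p$. They can be computed in $\mathcal O(N)$ operations.

\subsection{The energy on each level}
Let $1\le j\le r$ and $v\in V_j$. Put $t_p=2v(p-\frac12)$. Let $v^p\in U_j$ agree with $v(p-1+\cdot)$ at the interior nodes of the mesh of size $2^{-j}$. We compare $a$ with the forms
\begin{align*}
\hat a_j(v)&=\sum_{p=1}^n|v^p-t_pz|_1^2+\delta\,t^TCt+\delta\sum_{p=1}^{n-1}(\pi_p-t_p+g_pt_{p+1})^2,\\
a_j^0(v)&=\sum_{p=1}^n\Big(|v^p|_1^2-4v^p(\tfrac12)^2\Big)+\frac1\delta\sum_{p=1}^{n-1}v(p)^2 .
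\end{align*}
The first is positive definite on $V_j$. The second is tridiagonal and positive semidefinite. Its diagonal $D^0$ has the entries $1/\delta$ at the joints, $2^{j+1}-4$ at the cell midpoints, and $2^{j+1}$ elsewhere.

\begin{lemma}\label{lem:energy}
For $v\in V_j$ we have
\begin{align}
a(v)&=\big(1+\mathcal O_*(\sqrt\delta)\big)\,\hat a_j(v),&&1\le j\le r,\label{model1}\\
a(v)&=a_j^0(v)+\mathcal O_*(\sqrt\delta)\,\|v\|_{D^0}^2,&&2\le j\le r.\label{model2}
\end{align}
For $2\le j\le r$, moreover, $D_k=(1+\mathcal O_*(\sqrt\delta))D^0$ entrywise and $\lambda_{\max}(D_k^{-1}A_k)\le2+\mathcal O_*(\sqrt\delta)$.
\end{lemma}
\begin{proof}
Let $\hat a_j(v)=1$ and $y^p=v^p-t_pz$. Then $|y^p|_1\le1$ and $y^p(\frac12)=0$. Also $t_p$ and $\pi_p$ are $\mathcal O_*(\delta^{-1/2})$, so that $v(p)=\mathcal O_*(\sqrt\delta)$. Therefore
\[
v(p-1+\cdot)=t_pz+y^p+\mathcal O_*(\sqrt\delta)
\]
pointwise. By (\ref{cell}), the first sum in (\ref{form}) equals $\sum_p|y^p|_1^2+\mathcal O_*(\sqrt\delta)$. In the other two sums, replace $v$ on cell $p$ by $t_pz$, and keep the $\pi_p$. This changes arguments of size $\mathcal O_*(\delta^{-1/2})$ by $\mathcal O_*(1)$, in a form with coefficients $\mathcal O_*(\delta)$. The error is thus $\mathcal O_*(\sqrt\delta)$. The resulting expression is
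\[
\delta\,t^TC^\circ t+2\delta\sum_pg_pt_pt_{p+1}+\delta\sum_p(\pi_p-t_p+g_pt_{p+1})^2,
\]
whose first two terms add up to $\delta\,t^TCt$. This proves (\ref{model1}).

Now let $j\ge2$ and $\|v\|_{D^0}=1$. Then $|v|\le1$ pointwise and $|v(p)|\le\sqrt\delta$. Up to $\mathcal O_*(\sqrt\delta)$, the three sums in (\ref{form}) are $\sum_p\mathcal E(v^p)$, zero, and $\delta\sum_p\pi_p^2$. With (\ref{cell}) we obtain (\ref{model2}). Applying it to the nodal basis gives the claim on $D_k$. Finally, changing the sign of every second unknown turns the matrix of $a_j^0$ into $2D^0$ minus that matrix. Hence $a_j^0(v)\le2\|v\|_{D^0}^2$, and the eigenvalue bound follows.
\end{proof}

The next lemma shows that the expression in Lemma \ref{lem:tg} loses almost nothing in the direction $s_j$. This is why one Jacobi step suffices to reach the exact threshold.

\begin{lemma}\label{lem:saw}
Let $j\ge2$, and let $e\in U_j$ vanish at the multiples of $2^{1-j}$. Write $e=\xi s_j+e_\perp$ with $e_\perp$ orthogonal to $s_j$. Then there is $u\in U_{j-1}$ such that
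\[
2^{j+1}\sum_{i=1}^{2^j-1}\big((e-u)(i2^{-j})\big)^2+\frac12|e-u|_1^2\le(1+2^{-j/2})\Big(\xi^2+\frac32|e_\perp|_1^2\Big).
\]
\end{lemma}
\begin{proof}
Let $M=2^{j-1}$ and $e_i=2^{(j+1)/2}e((2i-1)2^{-j})$ for $1\le i\le M$. Then $|e|_1^2=\sum e_i^2$ and $\xi=M^{-1/2}\sum e_i$. Define $u$ through its scaled values $u_i=2^{(j+1)/2}u(i2^{1-j})$ by $u_0=u_M=0$ and $u_i=(e_i+e_{i+1})/4$ for $0<i<M$. Since $u$ is orthogonal to $e$, the left side equals
\begin{align*}
&\sum_{i=1}^M\Big[\Big(e_i-\frac{u_{i-1}+u_i}2\Big)^2+u_i^2+\frac{e_i^2}2+\frac{(u_i-u_{i-1})^2}8\Big]\\
&\qquad\le\frac32|e|_1^2+\sum_{i=1}^{M-1}\big[2u_i^2-u_i(e_i+e_{i+1})\big]
=\frac32|e|_1^2-\frac18\sum_{i=1}^{M-1}(e_i+e_{i+1})^2 .
\end{align*}
By the Cauchy--Schwarz inequality, together with $|\xi|\le|e|_1$ and $|e_1+e_M|\le\sqrt2\,|e|_1$,
\[
\sum_{i=1}^{M-1}(e_i+e_{i+1})^2\ge\Big(2\xi-\frac{e_1+e_M}{\sqrt M}\Big)^2\ge4\xi^2-8\cdot2^{-j/2}|e|_1^2 .
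\]
So the left side is at most $\xi^2+\frac32|e_\perp|_1^2+2^{-j/2}|e|_1^2$, which gives the claim.
\end{proof}

\subsection{Convergence of TGM}
We can now treat all levels.

\begin{theorem}\label{thm:embed}
Let $\rho\in(\sqrt3/2,1)$ and assume (\ref{hypC}). If $c_0=c_0(\rho)$ is large enough, then the matrix $A$ in (\ref{matrixA}) is $\rho$-admissible and represents $C$ with error $1/25$. Its condition number is at most $N^{c}$, with $c$ depending only on $\rho$.
\end{theorem}
\begin{proof}
(I): \emph{Representation.} By (\ref{model1}) with $j=r$, the matrix $A$ is SPD. The minimum of $\hat a_r(v)$ for prescribed midpoint values is $\delta\,t^TCt$, so $A$ represents $C$ with error $\mathcal O_*(\sqrt\delta)\le1/25$. The entries of $A$ are $\mathcal O_*(1/\delta)$, and $\hat a_r(v)=1$ implies $v=\mathcal O_*(\delta^{-1/2})$. This bounds the condition number.

(II): \emph{The levels $2\le j\le r$.} The eigenvalue condition follows from Lemma \ref{lem:energy}. Let $v\in V_j$ with $\hat a_j(v)=1$. Let $\bar v^p\in U_{j-1}$ be the nodal interpolant of $v^p$, and write $e^p=v^p-\bar v^p=\xi_ps_j+e^p_\perp$. Orthogonality and (\ref{mu}) give
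\[
|v^p-t_pz|_1^2\ge|e_\perp^p|_1^2+(\xi_p-c_jt_p)^2+\delta(\mu_j-\mu_r)t_p^2 .
\]
We have $t^TCt\ge\mu_r|t|^2$, and the minimum of $(\xi-c_j\tau)^2+\delta\mu_j\tau^2$ over $\tau$ is $\xi^2\mu_j/\mu_{j-1}$. Using (\ref{sigma}), we deduce
\begin{equation}\label{surplus}
\sum_p\Big(\xi_p^2+\frac32|e^p_\perp|_1^2\Big)\le\frac{\mu_{j-1}}{\mu_j}=\frac\Lambda{(1+2^{-j/2})^2}.
\end{equation}

Take $u^p$ from Lemma \ref{lem:saw}. Let $w\in V_{j-1}$ equal $v$ at the joints and $\bar v^p+u^p$ at the other coarse nodes of cell $p$. Then $v-w$ vanishes at the joints. Since $v(p)=\mathcal O_*(\sqrt\delta)$, it equals $e^p-u^p+\mathcal O_*(\sqrt\delta)$ on cell $p$. By Lemma \ref{lem:saw} and (\ref{surplus}),
\[
\|v-w\|_{D^0}^2+\frac12a_j^0(v-w)\le\frac\Lambda{1+2^{-j/2}}+\mathcal O_*(\sqrt\delta).
\]
Lemma \ref{lem:energy} now gives, with $\lambda=2+\mathcal O_*(\sqrt\delta)$,
\[
\|v-w\|_{D_k}^2+\frac{a(v-w)}{4-\lambda}\le\Big(\frac\Lambda{1+2^{-j/2}}+\mathcal O_*(\sqrt\delta)\Big)a(v)\le\Lambda\,a(v).
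\]
The last step holds for large $c_0$, because $2^{-j/2}\ge N^{-1/2}$. By Lemma \ref{lem:tg}, $\|K_kT^k\|_{A_k}\le\rho$.

(III): \emph{The levels $j\le1$.} Here the smoother alone is sufficient. For $v\in V_1$ we have $v^p=t_ps_1$, so that $|v^p-t_pz|_1^2=\delta\sigma t_p^2$. Consider the diagonal form $\Delta(v)=\sum_p(\sigma+C_{pp})t_p^2+|\pi|^2$. By (\ref{hypC}) and (\ref{sigma}),
\[
\big|\delta^{-1}\hat a_1(v)-\Delta(v)\big|\le5|t|^2+4|t||\pi|\le\Big(\frac5\sigma+\frac2{\sqrt\sigma}\Big)\Delta(v)\le\frac{\Delta(v)}{40}.
\]
If $v\in V_j$ with $j\le0$, then $t_p=v(p-1)+v(p)$, whence $\Delta(v)=(1+\mathcal O_*(\delta^2))|\pi|^2$. With $H=2^{-j}$, the nodal matrix of $\sum_pv(p)^2$ on $V_j$ is tridiagonal, with diagonal entries $(2H^2+1)/(3H)$ and off-diagonal entries $(H^2-1)/(6H)$. The latter are at most a quarter of the former.

Thus for each $j\le1$ there is a matrix $M$ with $\frac9{10}M\preceq A_k\preceq\frac{11}{10}M$ and $\frac12{\rm diag}\,M\preceq M\preceq\frac32{\rm diag}\,M$. The spectrum of $D_k^{-1}A_k$ therefore lies in $[9/22,11/6]$, and $\|K_kT^k\|_{A_k}\le\|K_k\|_{A_k}\le35/44<\sqrt3/2$.
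\end{proof}

\section{Reduction from sparse matrices: a Toeplitz-plus-tridiagonal system}
If $C$ is Toeplitz-plus-tridiagonal, then so is (\ref{matrixA}), because the Kronecker product of a Toeplitz matrix with $I_\ell$ is Toeplitz. It remains to bring a sparse matrix into this form. Since the condition number determines $r$, the size and the condition number may both grow only by logarithmic factors.

We use two classical devices. One is a set of integers with distinct differences (a Sidon set). The other is the Bene\v s network \cite{Benes,Wak}, in the following form. Let $M\ge2$ be a power of two, $R=2\log_2M-1$, and $h_s=2^{|\log_2M-s|}$. For every permutation $\varphi$ of $\{0,\dots,M-1\}$, one can find in $\mathcal O(M\log M)$ operations permutations $\varphi_0={\rm id},\varphi_1,\dots,\varphi_R=\varphi$ with $\varphi_s(p)-\varphi_{s-1}(p)\in\{0,\pm h_s\}$ for all $s$ and $p$.

In this section $d$ is fixed, and constants may depend on $d$ and $\rho$. The input is a number $\kappa$ and a symmetric matrix $B=(b_{ij})_{i,j=0}^{m-1}$, $m\ge2$, such that
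\begin{equation}\label{hypB}
\kappa^{-1}I\preceq B\preceq I,\qquad B\mbox{ has at most $d$ nonzeros per row}.
\end{equation}

\begin{lemma}\label{lem:route}
Assume (\ref{hypB}). In $\mathcal O(m\log^3m)$ operations one can construct a Toeplitz-plus-tridiagonal matrix $C$ that represents $B$ with error $1/25$. Its order $n=\mathcal O(m\log^3m)$ is a power of two, and its entries outside the three central diagonals are nonpositive. It satisfies the first two conditions of (\ref{hypC}) with some $\kappa'=\mathcal O(\kappa\log^3m)$ in place of $\kappa$.
\end{lemma}
\begin{proof}
(I): \emph{Paths.} Let $M$ be the least power of two with $M\ge dm$. For each pair $i<j$ with $b_{ij}\ne0$, choose $p_0\in\{i+am:0\le a<d\}$ and $p_R\in\{j+am:0\le a<d\}$, so that different pairs have different $p_0$ and different $p_R$. Extend $p_0\mapsto p_R$ to a permutation $\varphi$. Put $p_s=\varphi_s(p_0)$ and write $p_s-p_{s-1}=\tau_sh_s$.

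A \emph{site} consists of a layer and an integer position. There are $H=4R+3$ layers, named $\mathsf V$, $\mathsf X$, $0,\dots,R$, and $(s,\tau)$ for $1\le s\le R$ and $\tau\in\{-1,0,1\}$. To the pair $i<j$ we assign the path
\[
(\mathsf V,i),\ (\mathsf X,p_0),\ (0,p_0),\ ((1,\tau_1),p_0),\ (1,p_1),\ \dots,\ ((R,\tau_R),p_{R-1}),\ (R,p_R),\ (\mathsf V,j).
\]
Its second link is called special, and its other $L=2R+2$ links are called ordinary. Each path has $L$ interior sites, and these are disjoint for different paths. A site is \emph{used} if it lies on a path or equals $(\mathsf V,i)$ with $0\le i<m$. Consider the $2d+6R$ translation invariant rules
\begin{gather*}
(\mathsf V,p)\sim(\mathsf X,p+am),\qquad(\mathsf V,p)\sim(R,p+am),\qquad0\le a<d,\\
((s,\tau),p)\sim(s-1,p),\qquad((s,\tau),p)\sim(s,p+\tau h_s).
\end{gather*}
Two used sites are related by a rule exactly when an ordinary link joins them. Indeed, a used site in layer $\mathsf X$ or $R$ has only one used partner in layer $\mathsf V$, and a site in layer $(s,\tau)$ has only two partners.

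(II): \emph{The form on the used sites.} Let $B'=B/(2L)$, and define $w_{ij}\in(0,1]$ by $1/w_{ij}=1/|b'_{ij}|-L$. Give the path of $i<j$ the energy
\[
\sum_{\text{ordinary links }\{y,y'\}}(x_y-x_{y'})^2+w_{ij}\big(x_{(\mathsf X,p_0)}+{\rm sgn}(b_{ij})\,x_{(0,p_0)}\big)^2 .
\]
Let $F(x)$ be the sum of these energies plus $\sum_i(b'_{ii}-\sum_{j\ne i}|b'_{ij}|)x_i^2$, where $x_i=x_{(\mathsf V,i)}$. After a possible sign change on one side of the special link, a path is a chain of conductances in series. Its minimal energy for given end values is therefore $|b'_{ij}|(x_i+{\rm sgn}(b_{ij})x_j)^2$, and the minimizer is bounded by $\max(|x_i|,|x_j|)$. Hence the minimum of $F$ for given values $x_{\mathsf V}$ in layer $\mathsf V$ is $x_{\mathsf V}^TB'x_{\mathsf V}$.

Write $x=x'+x''$, where $x'$ is this minimizer. Then $F(x)=F(x')+F(x'')$ and $|x'|^2\le2dL|x_{\mathsf V}|^2\le4dL^2\kappa F(x')$. Each interior site is joined by at most $L$ ordinary links to an end of its path, where $x''$ vanishes. So $|x''|^2\le L^2F(x'')$, and
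\[
F(x)\ge\lambda|x|^2,\qquad\lambda=1/(8dL^2\kappa).
\]

(III): \emph{Toeplitz structure.} Number the layers by $\nu=0,\dots,H-1$, starting with $\mathsf X$ and then the layer named $0$. Give the site $(\nu,p)$ the index $4H^3p+g(\nu)+1$, where $g(\nu)=\nu+2H\nu(\nu-1)\in[0,2H^3)$. The difference of two indices determines $p-p'$ and
\[
g(\nu)-g(\nu')=(\nu-\nu')+2H(\nu-\nu')(\nu+\nu'-1).
\]
Modulo $2H$ this determines $\nu-\nu'$. If $\nu\ne\nu'$, it then determines $\nu+\nu'$ as well.

Let $n$ be the least power of two with $n\ge4H^3M$. Each rule prescribes one index difference. Let $G$ be the symmetric Toeplitz matrix of order $n$ with entries $-1$ on these diagonals and zero elsewhere. By the preceding paragraph, the entry of $G$ between two sites is $-1$ exactly when a rule relates them. Also $\|G\|_2\le\Theta:=4d+12R$. The special links are disjoint and join consecutive indices. We can therefore add a tridiagonal matrix to $G$, with off-diagonal entries only at the special links, so that the sum $C_0$ restricts to $F$ on the used sites. At all other indices we choose the diagonal entry $\Gamma=2500\,\Theta^2/\lambda$.

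Split a vector into its used part $x$ and its remaining part $y$. The form of $C_0$ differs from $F(x)+\Gamma|y|^2$ by at most
\[
2\Theta|x||y|+\Theta|y|^2\le\Big(\frac\Theta{\sqrt{\lambda\Gamma}}+\frac\Theta\Gamma\Big)\big(F(x)+\Gamma|y|^2\big)\le\frac1{25}\big(F(x)+\Gamma|y|^2\big).
\]
Thus $C_0$ represents $B$ with error $1/25$, and $\frac{24}{25}\lambda I\preceq C_0\preceq\mathcal O(\Gamma)I$. Its off-diagonal part has norm at most $\Theta+1$. The matrix $C=C_0/(\Theta+1)$ has all the stated properties, with $\kappa'=\mathcal O(\Theta/\lambda)$.
\end{proof}

\begin{theorem}\label{thm:red}
Let $\rho\in(\sqrt3/2,1)$ and assume (\ref{hypB}). In $\mathcal O(N)$ operations one can construct a $\rho$-admissible Toeplitz-plus-tridiagonal matrix $A$ of order $N-1$,
\[
N=\mathcal O(m\kappa^\beta\log^5m),
\]
that represents $B$ with error $1/10$. Its condition number is polynomial in $N$, and its entries outside the three central diagonals are nonpositive.

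Consequently, if all systems with these properties can be solved in $\mathcal O(N^a)$ operations, $a\ge1$, then relative error $\varepsilon\le1/2$ can be reached for $Bx=b$ in
\[
\mathcal O\big((m\kappa^\beta\log^5m)^a\log(1/\varepsilon)\big)
\]
operations. For $a<\gamma$ and $\kappa\le m^2$, this is $\mathcal O(m^{2-c}\log(1/\varepsilon))$ with some $c>0$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:embed} to the matrix of Lemma \ref{lem:route}, with the least $r$ such that $\Lambda^{r-1}\ge10^6\kappa'$. Then $\ell=\mathcal O((\kappa')^\beta)$, and $\beta<1/2$ gives the bound on $N=n\ell$. The structure and the signs follow from (\ref{matrixA}). By Lemma \ref{lem:transfer}, each solve with $A$ reduces the error for $Bx=b$ by the factor $2/3$. Finally, $a<\gamma$ means $(1+2\beta)a<2$.
\end{proof}

Note that $\beta\to0$ as $\rho\to1$. Suppose that the cost $N^{1+o(1)}$ were attainable for every fixed $\rho<1$. Then all systems (\ref{hypB}) with $\kappa$ polynomial in $m$ could be solved in $\mathcal O(m^{1+c})$ operations, for every $c>0$.

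\section{Optimal work of multilevel algorithms: a dense system}
We now give a lower bound that needs no hypothesis on sparse solvers. A \emph{multilevel product algorithm} is given $\rho$, the right-hand side, and the diagonals $D_1,\dots,D_q$. It may request $A_kv$ for any level $k$ and any vector $v$, at the price $2^k$. All other computations are free, and the requests may be adaptive and random. The model covers V-, W-, K-, and AMLI cycles with Jacobi or polynomial smoothing, nested iteration, and any Krylov acceleration of these.

Let $\mathcal W(N,\rho)$ be the least budget within which such an algorithm solves each $\rho$-admissible system of order $N-1$ with probability at least $1/2$. The Toeplitz structure has to be dropped here: four products already determine a symmetric Toeplitz-plus-tridiagonal matrix.

\subsection{The operation count of an AMLI cycle}
The upper bounds use the method of Axelsson and Vassilevski \cite{AV}, with polynomial degrees that depend on the level as in \cite{Vas}. We include the argument because we need both the endpoint $\Lambda=4$ and the exact growth rate.

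\begin{lemma}\label{lem:amli}
Let $A$ be $\rho$-admissible, $\rho\in[\sqrt3/2,1)$, and let $1\le k_0<q$. Then $Au=f$ can be solved with $\mathcal O(\Lambda^{(q-k_0)/2})$ exact solves on level $k_0$ and $\mathcal O((k-k_0)\Lambda^{(q-k)/2})$ products, grid transfers, and vector operations on each level $k>k_0$. The constants depend only on $\rho$.
\end{lemma}
\begin{proof}
Let $\mathcal T_\nu$ be the Chebyshev polynomial of degree $\nu$. For $\chi>1$ put $\zeta=(\chi+1)/(\chi-1)$ and
\[
p_{\nu,\chi}(x)=\frac{\mathcal T_\nu(\zeta)-\mathcal T_\nu\big((\chi+1-2\chi x)/(\chi-1)\big)}{\mathcal T_\nu(\zeta)+1}.
\]
This polynomial vanishes at zero. Since $\mathcal T_\nu(\zeta)\ge1+2\nu^2/\chi$, it maps $[1/\chi,1]$ into $[(1+\chi/\nu^2)^{-1},1]$.

We construct matrices $M_k$ with $\chi_k^{-1}A_k^{-1}\preceq M_k\preceq A_k^{-1}$, starting from $M_{k_0}=A_{k_0}^{-1}$ and $\chi_{k_0}=1$. Let $\nu=\lceil\sqrt{2\Lambda}\,\rceil$ and $i=k-k_0\ge1$. If $\chi_{k-1}<\nu^2i^2$, set $\nu_k=1$ and $X=M_{k-1}$. Otherwise set $\nu_k=\nu$ and $X=p_{\nu,\chi_{k-1}}(M_{k-1}A_{k-1})A_{k-1}^{-1}$. In both cases $X$ needs $\nu_k$ applications of $M_{k-1}$, and
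\[
\vartheta A_{k-1}^{-1}\preceq X\preceq A_{k-1}^{-1},\qquad 1/\vartheta=(1+i^{-2})\chi_{k-1}/\nu_k^2 .
\]
Define $I-M_kA_k=K_k(I-P_kXP_k^TA_k)K_k$. Admissibility gives $\|K_k\|_{A_k}\le1$, so that in the $A_k$ inner product
\[
0\preceq I-M_kA_k\preceq(1-\vartheta)K_k^2+\vartheta K_kT^kK_k\preceq(1-\vartheta/\Lambda)I .
\]
We may thus take $\chi_k=(1+i^{-2})\Lambda\chi_{k-1}/\nu_k^2$. By induction, $\chi_k\le2\Lambda\nu^2i^2$.

The output is $p_{\nu_*,\chi_q}(M_qA)A^{-1}f$ with $\nu_*=\lceil\sqrt{\chi_q}\,\rceil$, and it has relative error $1/2$. Since $\prod_i(1+i^{-2})<4$, the number of applications of $M_k$ is
\[
\nu_*\nu_q\cdots\nu_{k+1}\le2\sqrt{\chi_q}\,\big(4\Lambda^{q-k}\chi_k/\chi_q\big)^{1/2}=4\sqrt{\chi_k}\,\Lambda^{(q-k)/2}.
\]
Each of them accounts for a bounded number of operations on level $k$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\rho\le\sqrt3/2$. Then $\mathcal W(N,\rho)=\mathcal O(N\log^2N)$, and every $\rho$-admissible Toeplitz-plus-tridiagonal system can be solved in $\mathcal O(N\log^3N)$ operations.
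\end{theorem}
\begin{proof}
Use Lemma \ref{lem:amli} with $\Lambda=4$ and $k_0=1$. Level $k$ needs $\mathcal O(k2^{q-k})$ products. In the structured case all $A_k$ are Toeplitz-plus-tridiagonal and can be formed in $\mathcal O(N)$ operations \cite[Lemmas 4.1 and 4.2]{CES}. A product on level $k$ then costs $\mathcal O(k2^k)$ by the fast Fourier transform.
\end{proof}

\subsection{The matching lower bound}
We use the hidden Wishart method of Braverman, Hazan, Simchowitz, and Woodworth \cite{BHSW}. We need it for a constant relative error in the energy norm, and we prove that version directly.

Say that $W$ is a Wishart matrix of order $m$ if it is distributed as $YY^T$, where $Y$ is $m\times(m+2)$ with independent standard normal entries. For a fixed unit vector $u$, the following facts are classical \cite[Section 3.2]{Muir}. The variables $u^TWu$ and $1/(u^TW^{-1}u)$ are chi-squared with $m+2$ and $3$ degrees of freedom, so that
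\begin{equation}\label{wishart}
\mathbb E\,(u^TWu)^{-1}=1/m,\qquad\mathbb E\,u^TW^{-1}u=1 .
\end{equation}
Moreover, the Schur complement of $W$ on $u^\perp$ is a Wishart matrix of order $m-1$, independent of $Wu$.

\begin{lemma}\label{lem:wishart}
Let $W$ be a Wishart matrix of order $m$ and $b$ a fixed unit vector. An algorithm that sees $W$ only through at most $m/600-1$ products reaches relative error $2/3$ for $Wx=b$ with probability less than $1/5$.
\end{lemma}
\begin{proof}
Fix the random choices of the algorithm. By adding requests, we may assume that it asks for $Wu_1,\dots,Wu_Q$ with orthonormal $u_i$ and $Q=\lfloor m/600\rfloor$, and that its output lies in the span of the $u_i$. Let $x_i$ be the Galerkin approximation of $x$ from ${\rm span}(u_1,\dots,u_i)$. Put $\alpha_i=\|x_i\|_W^2$ and $r_i=b-Wx_i$. Let $S_i$ be the Schur complement of $W$ on the orthogonal complement of this span, which contains $r_i$.

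The first $i$ answers determine $\alpha_i$, $r_i$, and $u_{i+1}$. Given these answers, $Wu_{i+1}$ and $S_iu_{i+1}$ determine each other. By induction, $S_i$ is therefore conditionally a Wishart matrix of order $m-i$. Block elimination gives
\[
b^TW^{-1}b=\alpha_i+r_i^TS_i^{-1}r_i,\qquad\alpha_{i+1}=\alpha_i+\frac{(r_i^Tu_{i+1})^2}{u_{i+1}^TS_iu_{i+1}} .
\]
By (\ref{wishart}), the first identity yields $\mathbb E|r_i|^2\le1$. The second then yields $\mathbb E(\alpha_{i+1}-\alpha_i)\le1/(m-i)$. Hence $\mathbb E\alpha_Q\le Q/(m-Q)\le1/599$.

The squared error of the output is at least $b^TW^{-1}b-\alpha_Q$. Success thus requires $\alpha_Q\ge\frac59b^TW^{-1}b$, and so either $1/(b^TW^{-1}b)>30$ or $\alpha_Q\ge1/54$. By Markov's inequality, the probability of this is at most $1/10+54/599<1/5$.
\end{proof}

\begin{theorem}\label{thm:oracle}
Let $\rho\in(\sqrt3/2,1)$. There are constants $c,c'>0$, depending only on $\rho$, such that for all sufficiently large $N=2^q$
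\[
cN^\gamma\le\mathcal W(N,\rho)\le c'N^\gamma .
\]
The upper bound is attained by a deterministic algorithm. In particular, $\mathcal W(N,\sqrt{15}/4)=\Theta(N^{4/3})$.
\end{theorem}
\begin{proof}
(I): \emph{Upper bound.} Let $k_0=\lfloor\gamma q/2\rfloor$. Request all columns of $A_{k_0}$, at a total price of at most $4^{k_0}\le N^\gamma$. Exact solves on level $k_0$ are then free. Since $\sqrt\Lambda>2$, the remaining work in Lemma \ref{lem:amli} is of order
\[
\sum_{k>k_0}(k-k_0)\Lambda^{(q-k)/2}2^k=\mathcal O\big(2^{k_0}(N/2^{k_0})^{1/(2\beta)}\big)=\mathcal O(N^\gamma).
\]

(II): \emph{The hard systems.} Let $m$ be the largest power of two with $8m(9\cdot10^7m^2)^\beta\le N$. Then $m^2$ is of order $N^\gamma$. Put $n=4m$, $\ell=N/n$, and $\kappa=90m^2$, so that the last condition in (\ref{hypC}) holds. Let $W$ be a Wishart matrix of order $m$, let $X=W/(9m)$, and set
\[
C=\begin{bmatrix}I_m&0&X-I_m\\0&I_{2m}&0\\X-I_m&0&I_m\end{bmatrix}.
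\]
Define $A$ by (\ref{matrixA}). Here $C^\circ=C$, and $\theta$ and $E$ do not depend on $X$.

By (\ref{wishart}) and Markov's inequality, ${\rm tr}\,W^{-1}\le10m$ with probability at least $9/10$. The probability that $\|W\|_2\le9m$ tends to one \cite[Theorem II.13]{DS}. For large $m$ we thus have $\kappa^{-1}I\preceq X\preceq I$ with probability at least $4/5$. The eigenvalues of $C$ are $1$ and those of $X$ and $2I-X$. On this event (\ref{hypC}) holds, so $A$ is $\rho$-admissible and represents $C$.

The solution of $Cy=(b,0,b)$ is $y=(x,0,x)$, where $Xx=b$. We have $\|y\|_C^2=2\|x\|_X^2$, and $\|(e_1,e_2,e_3)\|_C^2\ge2\|(e_1+e_3)/2\|_X^2$ for any vector. Averaging the two outer blocks therefore does not increase the relative error. By Lemma \ref{lem:transfer}, a valid multilevel product algorithm reaches relative error $2/3$ for $Xx=b$, and hence for $Wx=b$ after scaling, with probability at least $2/5$.

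(III): \emph{Simulation of all levels.} Let $H=2^{12}$ and $m\ge H$. Suppose that the budget is at most $m^2/H^2$; we stop any run that would exceed it. We simulate the algorithm by products with $X$. Arrange a function $v\in V_j$ as the $n\times\ell$ array $\mathcal V=(v(p-1+i/\ell))_{p,i}$. By (\ref{form}), the product $A_kv$ can be computed from $C\mathcal V$.

First let the mesh size $2^{-j}$ be at least $H$. Each column of $\mathcal V$ is then affine in $p$ on consecutive groups of $H$ indices. Its first and last quarters lie in a fixed subspace of $\mathbb R^m$ of dimension $2m/H$. So $2m/H$ initial products with $X$ determine the matrices $A_k$, and their diagonals, on all these levels.

On the finer levels, no nodal basis function meets both the first and the last quarter of $[0,n]$. Thus $D_k$ does not depend on $X$. The rows of $\mathcal V$ are samples of continuous piecewise linear functions on a common mesh with $\max(2^j,1)$ pieces, so $\mathcal V$ has rank at most $2\max(2^j,1)$. Hence $C\mathcal V$ needs at most
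\[
4\max(2^j,1)\le4H2^j=(H/m)\,2^k
\]
products with $X$. Over the whole run this makes at most $m/H$ products.

The total is at most $3m/H\le m/600-1$. Together with (II), this contradicts Lemma \ref{lem:wishart}. We conclude that $\mathcal W(N,\rho)>m^2/H^2$.
\end{proof}

\section{Conclusions}
We have determined how far a two-grid bound $\rho$ on every level can carry a solver, for the hierarchy and the smoother of \cite{CES} with the weight $1/2$. Up to $\rho=\sqrt3/2$ the bound gives nearly linear cost. Beyond this value, multilevel product algorithms need work $\Theta(N^\gamma)$ on general admissible matrices. The Toeplitz-plus-tridiagonal structure cannot lower the exponent unless general sparse systems with $\kappa\le m^2$ can be solved in subquadratic time. Short of such an advance, a nearly linear bound for a family of nonlocal problems must rest either on a two-grid factor of at most $\sqrt3/2$ or on further properties of the kernel.

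The upper bound in Theorem \ref{thm:oracle} does not charge for the exact solves on level $k_0$. When all arithmetic is counted, Lemma \ref{lem:amli} with $k_0=1$ gives $\mathcal O(N^{1/(2\beta)})$ operations for admissible Toeplitz-plus-tridiagonal systems. Whether the exponent $\gamma$ can be attained in that setting remains open.

\end{document}
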